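# Approximate Mining of Significant Itemsets in Time Almost Polynomial in the Effective Number of Tests

Claude

*Autonomous unpublished manuscript*

**Abstract** Permutation testing is used in significant pattern mining because the effective number of tests, $\alpha/\delta^*$ for a Westfall-Young threshold $\delta^*$, can be far smaller than the number of testable patterns. The running time guarantees of current algorithms nevertheless depend on the latter. We show that, up to a resolution $\varepsilon$, the former suffices. On any dataset with $n$ transactions and $m$ items, our algorithm NetWY computes a family that represents every itemset up to $2\varepsilon n$ transactions. For fixed $\varepsilon$ and class proportions it takes time $(1/\delta^*)^{O((\log\log(1/\delta^*))^5)}\,\mathrm{poly}(n,m)$, and permutation testing on this family needs no stricter threshold than on all itemsets. When the labels are generated by one planted itemset of constant frequency, a polynomial-time variant finds that itemset up to the same resolution. The signal it needs is within a factor polynomial in $\log\log(1/\delta^*)$ of the signal needed to reach $\delta^*$. For arbitrary labels, exact mining is NP-hard even when $\delta^*$ is constant, and under the Exponential Time Hypothesis our exponent is optimal up to powers of $\log\log(1/\delta^*)$.

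**Keywords** Statistical pattern mining; permutation testing; representative patterns; parameterized algorithms.

## 1 Introduction

Significant pattern mining looks for patterns associated with a binary class label, while bounding by $\alpha$ the probability of any false discovery, called the *family-wise error rate* (FWER). LAMP (Terada et al., 2013) made this feasible for itemsets of any length by ignoring *untestable* patterns, whose support rules out significance (Tarone, 1990). Later methods, such as WYlight (Llinares-López et al., 2015), use the permutation procedure of Westfall and Young (1993), or WY. Its threshold $\delta^*$ adapts to the dependence among patterns, and is the Bonferroni threshold for $\alpha/\delta^*$ *effective* tests.

Pellegrina and Vandin (2020) introduced TopKWY, which mines the $k$ most significant patterns. They proved it optimal in the sense that it expands only testable patterns. They also observed that many testable patterns share most of their transactions, and used this to skip some evaluations on permuted labels.

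This leaves a mismatch. A million nearly identical patterns cost about one test in significance, but may cost a million expansions in time. The gap can be exponential: there are datasets with constant $\delta^*$ and $2^{\Omega(\sqrt n)}$ testable closed itemsets (Theorem 4). We ask whether the computational cost of mining, like its statistical cost, can be governed by $\delta^*$.

### 1.1 Our Contribution

Let $n_1$ be the size of the minority class and $\Lambda=(n/n_1)\ln(8/\delta^*)$. The distance between two itemsets is the fraction of transactions containing exactly one of them.

- We give a deterministic algorithm that computes a representative within distance $2\varepsilon$ of every itemset in time
$$\exp\!\big(O(\Lambda\,\varepsilon^{-6}\log^5(\Lambda/\varepsilon))\big)\cdot\mathrm{poly}(n,m)$$
(Theorem 1). It makes no assumption on the dataset, does not limit pattern length, and does not need to know $\delta^*$.
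- We show that WY testing of the representatives controls the FWER under the usual subset pivotality condition, and we bound the difference between the $p$-values of an itemset and its representative (Theorem 2).
- We give a polynomial-time algorithm for labels whose probability is shifted by $\Delta$ on the transactions containing one unknown itemset. For constant frequency and fixed $\varepsilon$, it reports a nearby itemset once $\Delta^2n\ge C\Lambda\log^7\Lambda$ (Theorem 3). With label probabilities bounded away from 0 and 1, the planted itemset itself reaches $\delta^*$ only if $\Delta^2n$ is at least of order $\ln(1/\delta^*)$.
- We prove that exact mining is NP-hard even for constant $\Lambda$. Under the Exponential Time Hypothesis (ETH), approximate mining cannot be done in time $\exp(\Lambda/\log^C\Lambda)\,\mathrm{poly}(n,m)$, for some constant $C$ (Theorem 4).

The resolution is absolute. To be informative for itemsets of frequency $f$, it must be small compared with $f$, so the bounds are strongest for frequent itemsets. Our results are theoretical, and the constants are large.

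### 1.2 Additional Related Work

To our knowledge, no earlier algorithm for this task has a running time bounded by a function of $\Lambda$ and $\varepsilon$ times a polynomial. Few-shot resampling (Pellegrina and Vandin, 2024) reduces the number of resampled datasets, but still optimizes over all patterns on each. Representative patterns (Xin et al., 2005) and diverse subgroup sets (van Leeuwen and Knobbe, 2012) reduce redundancy in the output without such a time bound.

Sampling methods (Riondato and Vandin, 2018) and approximation schemes for coverage (Badanidiyuru et al., 2012; Kundu et al., 2026) are parameterized by the VC-dimension or a variant of it. That parameter is $\Omega(\sqrt n)$ on the datasets of Theorem 4(a), where $\Lambda=O(1)$. Agnostic learning of conjunctions takes time $2^{\tilde O(m^{1/3})}$ (Diakonikolas et al., 2025), and returns a predictor that need not be an itemset. Our planted model is a fixed-design version of learning with classification noise (Angluin and Laird, 1988).

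The *existence* of a small representative family follows from Sudakov minoration (Talagrand, 1993). The difficulty is to construct one without enumerating the itemsets. We borrow several ideas:

- selecting sets with little overlap, as in the covering lemma of Córdoba and Fefferman (1975);
- comparing sets with equal traces on a random sample, as in Haussler (1995);
- learning from a metric cover (Benedek and Itai, 1991);
- weighted Bonferroni correction over a pattern space (Webb, 2008).

The main new ingredient is Lemma 3.

## 2 Background and Problem Definition

### 2.1 Significant Pattern Mining

We identify the transactions with $[n]$, and let $c_i\in\{0,1\}$ be their labels. The transactions are regarded as fixed throughout. For an item $h$, let $M_h$ be the set of transactions that *miss* $h$. An itemset $S$, possibly empty, occurs in
$$T(S)=[n]\setminus\bigcup_{h\in S}M_h .$$
Let $x_S=|T(S)|$, and let $a_S$ count the transactions of $T(S)$ with label 1. Set
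$$u_S=\sum_{i=1}^n\Big(\mathbb 1[i\in T(S)]-\frac{x_S}{n}\Big)c_i .$$
Neither $|u_S|$ nor the $p$-value below changes if the classes are swapped, so we may take $n_1\le n/2$ to be the size of class 1.

Under a random permutation of the labels, $a_S$ is hypergeometric, with mass function $\phi$ and mean $\mu=x_Sn_1/n$. Thus $u_S=a_S-\mu$. The two-sided Fisher $p$-value $p_S$ is the sum of all $\phi(a)$ with $\phi(a)\le\phi(a_S)$.

The function $\phi$ is unimodal, with a mode within 1 of $\mu$. Each tail at distance $t$ from $\mu$ has mass at most $e^{-2t^2/n_1}$ (Hoeffding, 1963). Hence, for $t\ge0$,
$$p_S\le(2t+1)\,\phi(a_S)+2e^{-2t^2/n_1}.\tag{1}$$

**Lemma 1** $p_S\le 8\exp(-u_S^2/(2n_1))$.

*Proof* Let $u=|u_S|$. For $u<2$ the bound exceeds 1. Otherwise, at least $u/2$ integers $a$ between $\mu$ and $a_S$ satisfy $|a-\mu|\ge u/2$. By unimodality each has $\phi(a)\ge\phi(a_S)$. So $\phi(a_S)\le(2/u)e^{-u^2/(2n_1)}$. Apply (1) with $t=u$. □

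Let $\pi_S$ be the $2\times2$ contingency table of $S$ divided by $n$, and let $I(\pi_S)$ be its mutual information.

**Lemma 2** For every itemset, $\ln(1/p_S)=nI(\pi_S)+O(\ln n)$. Moreover, for each $\kappa>0$ there are a constant $C_\kappa$ and a bounded Lipschitz function $g$ such that, whenever all entries of $\pi_S$ are at least $\kappa$,
$$\Big|\sqrt{\ln(1/p_S)}-g(\pi_S)\,|u_S|/\sqrt n\Big|\le C_\kappa .$$

*Proof* The first claim follows from $\phi(a_S)\le p_S\le(n+1)\phi(a_S)$ and the entropy bounds on binomial coefficients.

For the second, we may assume that $n$ is large in terms of $\kappa$. Let $\pi^0$ be the product of the margins of $\pi=\pi_S$. The two tables differ by $\pm u_S/n$ in each cell. Taylor's formula gives $I(\pi)=g(\pi)^2(u_S/n)^2$, where
$$g(\pi)^2=\int_0^1(1-y)\sum_{b}\frac{dy}{(1-y)\pi^0_b+y\pi_b}$$
and $b$ ranges over the four cells. On tables with entries at least $\kappa/2$, the function $g$ is Lipschitz and lies between positive constants. For these tables Stirling's formula gives $\phi(a_S)=\Theta(n^{-1/2})e^{-z^2}$, with $z=g(\pi)|u_S|/\sqrt n$.

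Taking $t=(z+1)\sqrt n$ in (1) gives $p_S=O((z+1)e^{-z^2})$. Conversely, move $\lceil\sqrt n\rceil$ steps from $a_S$ away from the mode. Every value visited contributes to $p_S$, and $z$ changes by $O(1)$ along the way. So $p_S=\Omega(e^{-(z+O(1))^2})$. The two bounds give the claim. □

### 2.2 Westfall-Young Permutation Testing

Fix $\alpha\le1/2$. With the probability taken over a uniform permutation of the labels, define
$$\delta^*=\sup\{\delta\le\alpha:\ \Pr(\min_Sp_S\le\delta)\le\alpha\},\qquad \Lambda=\frac n{n_1}\ln\frac8{\delta^*}.$$
There are at most $2^n$ distinct sets $T(S)$, so $\delta^*\ge\alpha2^{-n}$. These quantities depend on the labels only through $n_1$. When the labels are random, our bounds hold with $\Lambda$ computed for any fixed $1\le n_1\le n/2$.

To apply WY to a family $\mathcal F$, draw $j_p$ independent permutations, and let $p_{\min}^{(r)}$ be the least $p$-value in $\mathcal F$ under the $r$-th. A member $S$ is *significant* if
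$$1+|\{r:p^{(r)}_{\min}\le p_S\}|\le\alpha(j_p+1).$$
*Subset pivotality* means that, given the transactions and $n_1$, the $p$-values of the null itemsets have the same joint law as under permuted labels. It holds in particular under the complete null hypothesis.

### 2.3 Problem Definition

Let $d(S,S')=|T(S)\triangle T(S')|/n$. A family is an *$\eta$-net* if every itemset is within distance $\eta$ of a member. Let $P(\eta)$ be the largest size of a family with pairwise distances greater than $\eta$. A maximal such family is an $\eta$-net.

Given $0<\varepsilon\le1/4$, our goal is to build a $2\varepsilon$-net without reading the labels, and to report its top-$k$ significant members. Any conjunctive subgroup language is covered by treating its selectors as items.

## 3 NetWY Algorithm

### 3.1 Main Strategy

Adding an item $h$ to an itemset removes the transactions in $M_h$. We consider removals in decreasing order of size, over levels $j=0,\dots,\lfloor\log_2n\rfloor$. Set
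$$\theta_j=2^{-j},\qquad D_j=\theta_jn,\qquad \gamma=\frac{\varepsilon}{24},\qquad\zeta_j=\frac{\varepsilon}{4(j+1)^2}.$$
Note that $\sum_j\zeta_j\le\varepsilon/2$.

At level $j$ we hold a set $V$ of *active* transactions and consider the items that remove at most $D_j$ of them. Clustering these items is not enough, since a huge number of them may differ only on a small set of transactions. Algorithm 1 searches for such a set and discards it. All ties are broken by a fixed rule.

**Algorithm 1: Shortlist$(V,j)$**

1. Let $\mathcal B=\{\varnothing\}\cup\{M_h\cap V:|M_h\cap V|\le D_j\}$. Store one item with each nonempty set. Set $\ell(i)=0$ for all $i$.
2. For $t=1,\dots,J=\lceil\zeta_j/\theta_j\rceil$:
   - let $Z_t=\{i:\ell(i)\ge1\}$;
   - greedily build a maximal family $\mathcal L_t\subseteq\mathcal B$, containing $\varnothing$, whose members pairwise differ in more than $\gamma D_j$ transactions outside $Z_t$;
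   - add to each $\ell(i)$ the fraction $\ell_t(i)$ of members of $\mathcal L_t$ that contain $i$.
3. Return the pair $(Z,\mathcal L)=(Z_t,\mathcal L_t)$ with the smallest $|\mathcal L_t|$.

This takes polynomial time. Each round adds at most $D_j$ to $\sum_i\ell(i)$, so $|Z|\le(J-1)D_j\le\zeta_jn$. By maximality, every set of $\mathcal B$ differs from some entry of $\mathcal L$ in at most $\gamma D_j$ transactions outside $Z$.

Algorithm 2 describes one *path* of a search tree. It takes sets $R_j\subseteq[n]$, which are empty until Section 5.

**Algorithm 2: One path**

1. Set $V=[n]$, $S=\varnothing$ and $w=1$.
2. For $j=0,\dots,\lfloor\log_2n\rfloor$:
   - compute $(Z,\mathcal L)=\text{Shortlist}(V,j)$, and set $V^\circ=V\setminus Z$ and $V\leftarrow V^\circ$;
   - repeatedly choose an entry $B\in\mathcal L$, dividing $w$ by $|\mathcal L|$ at each choice, until $\varnothing$ is chosen. A nonempty $B$ is allowed only if $|B\cap V|\ge D_j/4$. Choosing it adds its item to $S$ and sets $V\leftarrow V\setminus B$;
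   - set $V\leftarrow V\setminus R_j$.
3. Return the itemset $S$ and the weight $w$.

NetWY enumerates all paths. It keeps a returned itemset if its distance from every itemset kept so far exceeds $\varepsilon$. It then applies WY to the resulting family $\mathcal N$ and reports the $k$ most significant members, or all significant members if there are fewer.

### 3.2 Analysis

The following bound, proved in Section 4, does not involve $n$ or $m$ except through $\Lambda$. Let $C_0$ be the universal constant of Lemma 6, and define
$$\eta_j=2^{-15}\gamma^2\zeta_j,\qquad s_j=\lceil C_0\Lambda/\eta_j^2\rceil=\Theta(\Lambda\varepsilon^{-6}(j+1)^4).$$

**Lemma 3 (Shortlists are short)** For every $V$, the list returned at level $j$ satisfies $\ln|\mathcal L|\le8(j+1)\theta_js_j$. If $4\theta_js_j<1$, then $\mathcal L=\{\varnothing\}$.

Let $K$ be the largest integer $j\ge0$ with $4\theta_js_j\ge1$. Then $K=O(\log(\Lambda/\varepsilon))$. Set
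$$H=48(K+1)s_K=O(\Lambda\varepsilon^{-6}\log^5(\Lambda/\varepsilon)).$$
Lists are trivial at levels $j>K$. For $j\le K$,
$$\ln|\mathcal L|\le H\theta_j/6\qquad\text{and}\qquad H\theta_j\ge12(K+1).\tag{2}$$

**Lemma 4** For any sets $R_j$, the weights of all paths sum to at most 1, and each is at least $e^{-H}$. In particular, there are at most $e^H$ paths.

*Proof* Choose entries uniformly at random, and abort at a choice that is not allowed. The weight of a path is the probability of following it, which gives the first claim.

Suppose a path chooses $r_j$ nonempty entries at level $j$. Each removes at least $\theta_jn/4$ active transactions, so
$$\sum_jr_j\theta_j\le4.\tag{3}$$
By (2), $\ln(1/w)\le\sum_j(r_j+1)H\theta_j/6\le(4+2)H/6=H$. □

Fix a target itemset $S^*$. At level $j$, call an entry $B$ *clean* if $|B\cap V^\circ\cap T(S^*)|\le\gamma D_j$, and *dirty* if this size exceeds $3\gamma D_j$.

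A path is *faithful* if it acts as follows at every level. It scans a collection of nonempty entries that includes all the nonempty clean ones and no dirty one. It chooses each entry that is allowed when scanned, and finally chooses $\varnothing$. Scanning exactly the nonempty clean entries shows that a faithful path exists.

**Lemma 5** A faithful path returns an itemset $S$ with $d(S,S^*)\le\varepsilon+|\bigcup_jR_j|/n$.

*Proof* We claim that, at the start of level $j$, every $h\in S^*$ satisfies $|M_h\cap V|\le D_j$. This is trivial for $j=0$.

Given the claim at level $j$, some entry $B$ differs from $M_h$ in at most $\gamma D_j$ transactions of $V^\circ$. Since $M_h$ is disjoint from $T(S^*)$, the entry $B$ is clean. After the scan $|B\cap V|<D_j/4$, because $B$ is empty, was chosen, or was not allowed. Hence $|M_h\cap V|<D_j/4+\gamma D_j\le D_{j+1}$.

After the last level this bound is below 1, so the final $V$ lies in $T(S^*)$. It also lies in $T(S)$. Every other transaction was either discarded, through some $Z$ or $R_j$, or removed by a chosen entry. The sets $Z$ have total size at most $\varepsilon n/2$.

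A transaction removed by a chosen entry is outside $T(S)$, so it counts towards the distance only if it is in $T(S^*)$. No chosen entry is dirty, so by (3) there are at most $3\gamma n\sum_jr_j\theta_j\le\varepsilon n/2$ such transactions. □

**Theorem 1 (Running time of NetWY)** On every dataset, $\mathcal N$ is a $2\varepsilon$-net of size at most $\exp(C_0\Lambda/\varepsilon^2)$. It is computed deterministically, without reading the labels, in time
$$\exp\!\big(O(\Lambda\varepsilon^{-6}\log^5(\Lambda/\varepsilon))\big)\cdot\mathrm{poly}(n,m).$$
Testing it takes $j_p\,|\mathcal N|\,\mathrm{poly}(n,m)$ further time.

*Proof* By Lemma 5 the returned itemsets form an $\varepsilon$-net, and pruning adds at most $\varepsilon$ to the radius. Also $|\mathcal N|\le P(\varepsilon)$, which Lemma 6 bounds as claimed.

Every allowed sequence of choices extends to a path, by choosing $\varnothing$ from then on. By Lemma 4, enumeration therefore takes time $e^H\mathrm{poly}(n,m)$. Pruning takes time $e^{2H}\mathrm{poly}(n,m)$. □

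For each itemset $S$, fix a representative $S'\in\mathcal N$ within distance $2\varepsilon$, independently of the labels.

**Theorem 2 (Statistical guarantees of NetWY)**

(a) Under subset pivotality, NetWY has FWER at most $\alpha$. A member of $\mathcal N$ that is significant under WY on all itemsets is also significant under WY on $\mathcal N$ with the same permutations.

(b) For all labels and all $S$, $\ |\ln p_{S'}-\ln p_S|=O(\varepsilon n\ln(1/\varepsilon)+\ln n)$.

(c) Suppose the labels are independent, with $q_i=\Pr(c_i=1)\in[\kappa,1-\kappa]$ and $\max_iq_i-\min_iq_i\le\Delta$. Fix $S$ with $x_S/n\in[\kappa,1-\kappa]$, and let $\varepsilon\le\kappa/4$. With probability at least $1-Ce^{-c/\varepsilon}$,
$$\Big|\sqrt{\ln(1/p_{S'})}-\sqrt{\ln(1/p_S)}\Big|\le C(1+\varepsilon\Delta\sqrt n),$$
where $C,c>0$ depend only on $\kappa$.

*Proof* (a) The family $\mathcal N$ does not depend on the labels. Let $p^0,p^1,\dots,p^{j_p}$ be the least $p$-values of its null members under the real and the permuted labels. They are exchangeable, and $p^{(r)}_{\min}\le p^r$. A false discovery thus implies $1+|\{r\ge1:p^r\le p^0\}|\le\alpha(j_p+1)$, which has probability at most $\alpha$. The second claim holds because restricting the family can only increase each $p^{(r)}_{\min}$.

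(b) The tables $\pi_S$ and $\pi_{S'}$ differ by at most $2\varepsilon$ in each cell. Their mutual informations therefore differ by $O(\varepsilon\ln(1/\varepsilon))$. Apply Lemma 2.

(c) If $2\varepsilon n<1$ then $T(S')=T(S)$, so assume $n\ge1/(2\varepsilon)$. Writing $\bar q$ for the mean of the $q_i$, we have
$$\mathbb Eu_S=\sum_{i\in T(S)}(q_i-\bar q).\tag{4}$$
Hence $|\mathbb Eu_S|\le\Delta n$ and $|\mathbb E(u_S-u_{S'})|\le2\varepsilon\Delta n$. The squared coefficients of the labels in $u_S-u_{S'}$ sum to at most $2\varepsilon n$.

By Hoeffding's inequality, with the stated probability all entries of both tables are at least $\kappa^2/4$, and
$$|u_S|\le\Delta n+\sqrt n/\varepsilon,\qquad|u_S-u_{S'}|\le2\varepsilon\Delta n+\sqrt n .$$
By Lemma 2, the difference to be bounded is $O\big(1+(\varepsilon|u_S|+|u_S-u_{S'}|)/\sqrt n\big)$. □

Part (c) covers the regime where multiple testing matters, namely $\Delta^2n=O(\ln(1/\delta^*))$ with $\delta^*$ small. There, for any fixed $\tau>0$ and a small enough constant $\varepsilon$, its conclusion turns $p_S\le(\delta^*)^{1+\tau}$ into $p_{S'}<\delta^*$.

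## 4 Bounds on the Size of Shortlists

We first show that $\delta^*$ limits the number of well-separated itemsets. We then show that persistently long shortlists would produce too many of them.

We use Sudakov minoration for random signs (Talagrand, 1993). Let $\sigma$ be uniform in $\{\pm1\}^n$, and let $y^1,\dots,y^P\in[-1,1]^n$ have pairwise Euclidean distances at least $a$. Then, for a universal $c>0$,
$$\mathbb E\max_r\langle\sigma,y^r\rangle\ge c\min\{a\sqrt{\ln P},\,a^2\}.$$

**Lemma 6** There is a universal $C_0$ such that, for all $0<\eta<1$, either $\ln P(\eta)\le C_0\Lambda/\eta$ or $n\le C_0\Lambda/\eta^2$. In both cases $\ln P(\eta)\le C_0\Lambda/\eta^2$.

*Proof* Let $L=\ln(8/\delta^*)>2$ and $\rho=n_1/n$. For $y\in\{0,1\}^n$ set
$$F(y)=\max_S\Big|\sum_{i\in T(S)}(y_i-\rho)\Big|.$$
Changing one coordinate changes $F$ by at most 1.

For uniformly permuted labels $y$, all $p$-values are at least $\delta^*$ with probability at least $1/2$. In that event Lemma 1 gives $F(y)\le\sqrt{2n_1L}$.

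Let $b$ have independent Bernoulli$(\rho)$ coordinates. Adding or deleting $|\sum_ib_i-n_1|$ ones at random turns $b$ into such a $y$. By Chebyshev's inequality, this number exceeds $2\sqrt{n_1}$ with probability at most $1/4$. So $F(b)\le\sqrt{2n_1L}+2\sqrt{n_1}$ with probability at least $1/4$.

The Efron-Stein inequality gives $\operatorname{Var}F(b)\le n_1$. Applying Chebyshev's inequality again,
$$\mathbb EF(b)\le\sqrt{2n_1L}+4\sqrt{n_1}\le3\sqrt{2n_1L}.$$

Let $b'$ be an independent copy of $b$. The vector $b-b'$ has the law of $(\sigma_i|b_i-b'_i|)_i$, and $\mathbb E|b_i-b_i'|=2\rho(1-\rho)\ge\rho$. Jensen's inequality gives
$$\rho\,\mathbb E\max_S\Big|\sum_{i\in T(S)}\sigma_i\Big|\le\mathbb E\max_S\Big|\sum_{i\in T(S)}(b_i-b_i')\Big|\le2\,\mathbb EF(b).$$
Thus $\mathbb E\max_S|\sum_{i\in T(S)}\sigma_i|\le9\sqrt{n\Lambda}$. Sudakov minoration with $a=\sqrt{\eta n}$ yields the two alternatives. The last claim uses $P(\eta)\le2^n$. □

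*Proof of Lemma 3* We drop the subscript $j$. Let $Q$ be the number of subsets of $[s]$ of size at most $4\theta s$. We show that some round has $|\mathcal L_t|<2Q$.

This suffices. If $4\theta s<1$, then $Q=1$. Otherwise,
$$2Q\le2\,\theta^{-4\theta s}(1+\theta)^s\le\exp\big(8\theta s\ln(e/\theta)\big),$$
and $\ln(e/\theta)\le j+1$.

If $s\ge n$, then already $|\mathcal B|\le Q$. By Lemma 6 we may therefore assume
$$\ln P(\eta)\le\eta s.\tag{5}$$
Suppose that $|\mathcal L_t|\ge2Q$ in all $J$ rounds. We construct two random unions and bound their expected distance in two incompatible ways.

**Two random unions.** Draw $X=(X_1,\dots,X_s)$ independently and uniformly from $[n]$. The *trace* of a set $B$ is $\{r:X_r\in B\}$. Given $X$, do the following independently for each round $t$:

- choose $B_t$ uniformly from $\mathcal L_t$;
- choose $B'_t$ uniformly among the members of $\mathcal L_t$ with the same trace as $B_t$;
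- independently of these choices, *select* $t$ with probability $\gamma/128$.

Given $X$, the pair $(B_t,B_t')$ is exchangeable, and both of its members are uniform on $\mathcal L_t$. Let $U$ and $U'$ be the unions of the $B_t$ and of the $B'_t$ over the selected rounds. They have the same trace, and each of them, taken alone, is independent of $X$. Each has the form $V\setminus T(S)$ for some itemset $S$. This is where we use the conjunctive structure of the patterns.

**The unions are far apart.** Given $X$, the probability that $B_t=B'_t$ is the number of distinct traces in $\mathcal L_t$ divided by $|\mathcal L_t|$. At most $Q$ traces have size at most $4\theta s$. Each member has expected trace size at most $\theta s$, so by Markov's inequality the expected number of members with larger traces is at most $|\mathcal L_t|/4$. Therefore $\Pr(B_t\ne B_t')\ge1/4$.

Distinct members differ in more than $\gamma D$ transactions outside $Z_t$. By exchangeability,
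$$\mathbb E\,|(B_t\setminus B_t')\setminus Z_t|\ge\gamma D/8 .$$
Define $b(i)=\sum_{t:\,i\notin Z_t}\Pr(i\in B_t\setminus B'_t)$, so that $\sum_ib(i)\ge\gamma JD/8$.

The term for round $t$ is at most $\ell_t(i)\le1$, and $i$ belongs to $Z_t$ in all rounds after $\ell(i)$ reaches 1. Hence $b(i)\le2$.

Call $i$ *light* if the final value of $\ell(i)$ is at most $32/\gamma$. Since $\sum_i\ell(i)\le JD$, at most $\gamma JD/32$ transactions are not light. Thus
$$\sum_{i\text{ light}}b(i)\ge\gamma JD/16 .$$

Fix a light $i$ and a round $t$. Given $X$, the probability that some other selected round $t'$ has $i\in B_{t'}\cup B'_{t'}$ is at most $2\ell(i)\gamma/128\le1/2$. Given $X$, this event is independent of round $t$.

Consider the event that $t$ is selected, that $i\in B_t\setminus B_t'$, and that no such $t'$ exists. These events are disjoint for different $t$, and each implies $i\in U\setminus U'$. So $\Pr(i\in U\setminus U')\ge\gamma\,b(i)/256$. Summing over light $i$, and using symmetry and $JD\ge\zeta n$, gives
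$$\mathbb E|U\triangle U'|\ge2\cdot\frac{\gamma}{256}\cdot\frac{\gamma JD}{16}\ge2^{-11}\gamma^2\zeta n=16\eta n.\tag{6}$$

**The unions are close.** Fix an $\eta$-net of size at most $P(\eta)$, and let $\mathcal G$ consist of the sets $V\setminus T(S)$ for $S$ in this net. Let $\hat U$ and $\hat U'$ be the nearest members of $\mathcal G$ to $U$ and $U'$, under a fixed tie-breaking rule. Then $|U\triangle\hat U|\le\eta n$ and $|U'\triangle\hat U'|\le\eta n$.

Write $N(A)$ for the size of the trace of $A$. We have $N(U\triangle U')=0$, and each of $U\triangle\hat U$ and $U'\triangle\hat U'$ is independent of $X$. Hence
$$\mathbb E\,N(\hat U\triangle\hat U')\le2\eta s .$$

For a fixed set $A$,
$$\mathbb Ee^{-N(A)}=\big(1-(1-e^{-1})|A|/n\big)^s\le e^{-s|A|/(2n)}.$$
Let $A$ range over the at most $P(\eta)^2$ symmetric differences of members of $\mathcal G$. By Jensen's inequality and (5),
$$\mathbb E\max_A\Big(\frac{s|A|}{2n}-N(A)\Big)\le\ln\sum_A\mathbb E\,e^{s|A|/(2n)-N(A)}\le2\ln P(\eta)\le2\eta s .$$
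The last two bounds give $\mathbb E|\hat U\triangle\hat U'|\le8\eta n$. Therefore $\mathbb E|U\triangle U'|\le10\eta n$, contradicting (6). □

## 5 Extension of NetWY: Planted Itemsets in Polynomial Time

In the *planted model* the transactions are arbitrary and the labels are independent. For an unknown itemset $S^*$, the probability of label 1 is $q_{\rm in}$ on $T(S^*)$ and $q_{\rm out}$ elsewhere. Both values are unknown. Let $\Delta=|q_{\rm in}-q_{\rm out}|$ and $f=x_{S^*}/n$.

Here the labels can guide the search along a faithful path. Put each transaction in each $R_j$ independently with probability $\zeta_j$. For every pair of distinct guesses $y_{\rm in},y_{\rm out}\in\{0,1/n,\dots,1\}$, follow one path of Algorithm 2. At level $j$, scan the nonempty entries $B$ that satisfy
$$\frac1{\zeta_j}\sum_{i\in B\cap V^\circ\cap R_j}\frac{c_i-y_{\rm out}}{y_{\rm in}-y_{\rm out}}\le2\gamma D_j,\tag{7}$$
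choosing those that are allowed. Report the returned itemset $S$ if $p_S\le\alpha w$. We call this algorithm NetWY-path.

**Theorem 3** NetWY-path runs in time $\mathrm{poly}(n,m)$.

(a) Suppose every null itemset has a valid $p$-value given the transactions. Then the FWER is at most $\alpha$, with no need for subset pivotality or for the planted model.

(b) There is a universal $C$ such that the following holds in the planted model, for $0<\beta<1$. If $f(1-f)\ge4\varepsilon$ and
$$\Delta^2n\ge C\,\Lambda\,\varepsilon^{-9}\log^7(\Lambda/\varepsilon)\,\ln(2/\beta),$$
then with probability at least $1-\beta$ the algorithm reports an itemset within distance $2\varepsilon$ of $S^*$.

*Proof* The algorithm follows at most $(n+1)^2$ paths, each in polynomial time.

(a) Given the sets $R_j$, all paths and weights are determined without the labels. By Lemma 4 and a union bound over the paths that return a null itemset, the FWER is at most $\sum\alpha w\le\alpha$.

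(b) The hypothesis gives $\Delta^2n\ge C'\varepsilon^{-3}(K+1)^2H\ln(2/\beta)$, where $C'$ can be made as large as needed. Consider guesses within $1/n$ of the true values. Then $|y_{\rm in}-y_{\rm out}|\ge\Delta/2$.

We first show that the path for these guesses is faithful. Condition on $R_0,\dots,R_{j-1}$ and on the labels of their transactions. This determines $V^\circ$ and $\mathcal L$ at level $j$. The set $V^\circ$ avoids all the earlier samples, so its labels and $R_j$ keep their original laws.

The expectation of each fraction in (7) is within $2/(n\Delta)\le\gamma/2$ of $\mathbb 1[i\in T(S^*)]$. The mean of the left side of (7) is therefore within $\gamma D_j/2$ of $|B\cap V^\circ\cap T(S^*)|$.

That side is a sum of at most $D_j$ independent terms, one for each $i\in B\cap V^\circ$. Each is bounded by $2/(\zeta_j\Delta)$ and has second moment at most $4/(\zeta_j\Delta^2)$. For $j\le K$, Bernstein's inequality bounds the probability of a deviation of $\gamma D_j/2$ or more by
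$$2\exp(-c\gamma^2\zeta_j\Delta^2D_j)\le2\exp\big(-H\theta_j(1+\ln(1/\beta))\big).$$
If there is no such deviation, (7) accepts every clean entry and rejects every dirty one. By (2), a union bound over the list gives failure probability at most $2\beta e^{-10(K+1)}$ at each level $j\le K$. Later levels have no nonempty entries. So the path is faithful except with probability $\beta/3$.

Next, $\mathbb E|\bigcup_jR_j|\le\varepsilon n/2$. By Hoeffding's inequality, this size exceeds $\varepsilon n$ with probability at most $e^{-\varepsilon^2n/2}\le\beta/3$. Outside these two events, Lemma 5 gives $d(S,S^*)\le2\varepsilon$.

It remains to show that $S$ is reported. Given the $R_j$, there are at most $e^H$ paths. Except with probability $2e^{H-2\varepsilon^2\Delta^2n}\le\beta/3$, every itemset they return has $u$ within $\varepsilon\Delta n$ of its mean. By (4), this mean has absolute value $\Delta nf(1-f)\ge4\varepsilon\Delta n$ for $S^*$, and at least $2\varepsilon\Delta n$ for any itemset within distance $2\varepsilon$ of $S^*$.

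Hence $|u_S|\ge\varepsilon\Delta n$. Lemma 1 and $\ln(8/\alpha)\le\Lambda\le H$ now give
$$p_S\le8e^{-\varepsilon^2\Delta^2n/2}\le\alpha e^{-H}\le\alpha w .$$
□

For comparison, let $f$, $q_{\rm in}$ and $q_{\rm out}$ be bounded away from 0 and 1. By (4) and Lemma 2, $\sqrt{\ln(1/p_{S^*})}=O(1+\Delta\sqrt n)$ with probability at least $0.9$. So even exhaustive search needs $\Delta^2n=\Omega(\ln(1/\delta^*))$ for $S^*$ to pass a small threshold $\delta^*$. For fixed $\varepsilon$ and $\beta$, polynomial time costs at most a factor $O((\log\log(1/\delta^*))^7)$ in $\Delta^2n$, on every dataset.

## 6 Lower Bounds

We use the following consequence of Dinur (2007) and Papadimitriou and Yannakakis (1991). A polynomial-time reduction maps 3SAT formulas of size $N$ to bounded-degree graphs $G$ with $v\le N\log^{O(1)}N$ vertices, together with an integer $t$. The independence number $\mathrm{ind}(G)$ is at least $t$ if the formula is satisfiable, and at most $t-c_1v$ otherwise, for a constant $c_1>0$. ETH excludes time $2^{o(N)}$ for 3SAT (Impagliazzo et al., 2001).

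**Theorem 4** Fix $\alpha$.

(a) There is a family of datasets with $n_1/n\to1/2$ and $\delta^*$ bounded below by a positive constant, on which finding an itemset of minimum $p$-value is NP-hard. These datasets have $2^{\Omega(\sqrt n)}$ testable closed itemsets and VC-dimension $\Omega(\sqrt n)$.

(b) Under ETH there are constants $\varepsilon_0,C>0$ such that no deterministic algorithm finds an itemset maximizing $\ln(1/p_S)$ up to additive error $\varepsilon_0n$ in time $\exp(\Lambda/\log^C\Lambda)\,\mathrm{poly}(n,m)$.

*Proof* Let $G$ have $v$ vertices and $v'\ge1$ edges, and set $\nu=v+v'=\Theta(v)$. The items are the vertices. For a parameter $\omega$ that is at least a large constant times $\nu$, create the following transactions:

- for each vertex, one with label 1 that misses only that vertex;
- for each edge, one with label 0 that misses only its endpoints;
- $2\omega$ with label 1 and $\omega$ with label 0 that contain every item;
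- $\omega$ with label 1 and $2\omega$ with label 0 that contain no item.

For nonempty $S$, let $a$ and $b$ count the vertices and edges of $G-S$. The maximum of $a-b$ is $\mathrm{ind}(G)$. Indeed, deleting one endpoint of each edge of $G-S$ leaves an independent set, and equality holds when $S$ is a minimum vertex cover. Moreover,
$$\phi(a_S)=\binom{3\omega+v}{2\omega+a}\binom{3\omega+v'}{\omega+b}\Big/\binom{6\omega+\nu}{3\omega+a+b}.$$
Increasing $a$ by one multiplies this expression by $\frac12(1+O(\nu/\omega))$. Increasing $b$ by one multiplies it by $2(1+O(\nu/\omega))$. Since $\phi(a_S)\le p_S\le(n+1)\phi(a_S)$ and $p_\varnothing=1$,
$$\max_S\ln(1/p_S)=A+\mathrm{ind}(G)\ln2+O(\nu^2/\omega+\ln n),\tag{8}$$
where $A$ is computable from $v$, $v'$ and $\omega$.

(a) Take $\omega=\nu^2$. The error in (8) is $O(\ln v)$, which proves NP-hardness.

For nonempty $S$, the set $T(S)$ consists of the $3\omega$ transactions that contain every item and at most $\nu\le\sqrt n$ others. Under permuted labels, Hoeffding's inequality for those $3\omega$ transactions shows that, with probability at least $1-\alpha$, all itemsets have $|u_S|=O(\sqrt n)$. Lemma 2 then bounds all $p$-values, and hence $\delta^*$, below by a constant.

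The $v=\Theta(\sqrt n)$ vertex transactions are shattered, and every nonempty itemset is closed. Each has support $(1/2+o(1))n$, so its minimum attainable $p$-value is $2^{-(1-o(1))n}$ and it is testable.

(b) Take $\omega=M\nu$, for a constant $M$ large enough to make the error in (8) at most $c_1v/10$ for large $v$. Then $n=O(v)$. For small $\varepsilon_0$, additive error $\varepsilon_0n$ therefore suffices to decide satisfiability. Since $\delta^*\ge\alpha2^{-n}$ and $n/n_1=O(1)$, we have $\Lambda=O(v)$. For large $C$, the stated running time would be $2^{o(N)}$. □

By Theorems 1 and 2(b), the problem in part (b) is solvable in time $\exp(O(\Lambda\log^5\Lambda))\,\mathrm{poly}(n,m)$ for every fixed $\varepsilon_0$. Under ETH, the exponent is thus determined up to powers of $\log\Lambda$.

## 7 Conclusion

At any fixed resolution and class proportions, the Westfall-Young threshold bounds the computational cost of significant itemset mining as well as its statistical cost. The number of testable patterns, which can be exponentially larger, does not enter the bound. For a planted itemset of constant frequency, polynomial time suffices at nearly the signal strength of exhaustive permutation testing.

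Three questions remain open. The first is whether the powers of $\log\Lambda$ in Theorems 1 and 3 can be removed. The second is the right dependence on frequency for rare itemsets, for which our exponent is polynomial in $1/f$. The third is whether similar bounds hold for subgraphs, whose occurrence sets need not be closed under intersection.
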